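# FROM ONE PHASE TO TWO: THE ERROR RATE OF XOR REVIEW PROTOCOLS JUST BELOW THE SHANNON LOAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With tasks that ask for the XOR of several papers' qualities, a conference can get every decision right, with high probability, from a constant number $\lambda^*$ of noisy reviews per paper. Adaptivity cannot lower this number. We ask what fraction of decisions must be wrong when the load is only $(1-\Delta)\lambda^*$. For unrestricted tasks, Shannon's answer is $(1+o(1))\Delta\ln 2/\ln(1/\Delta)$ as $\Delta\to0$.

For XOR tasks, we show that the answer depends on the number of phases. We assume independent uniform binary qualities and known noise that does not depend on the task. As $\Delta\to0$:

- With binary reports, the best one-phase error rate is linear in $\Delta$, up to a factor $O(\ln\ln(1/\Delta))$. It exceeds Shannon's by an unbounded factor.
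- With real scores under symmetric log-concave noise satisfying mild regularity conditions, it is $(1+o(1))\Delta\ln2/\pi$.
- In both models, a second phase spent on the ambiguous papers attains Shannon's error rate up to a factor $1+o(1)$. A second phase chosen only from the provisional accept/reject decisions gains nothing.

The first two results describe the information-bit error rate of the best binary linear codes just above capacity.

## 1 INTRODUCTION

Conferences have fewer reviews than they would like, and some of their decisions are wrong. A review protocol should keep the fraction of wrong decisions as small as the budget allows.

*From Crowds to Codes* (Anonymous; henceforth FCC) models this design problem as channel coding. It proves that recovering all paper qualities takes a constant load $\lambda^*$, the reciprocal of the reviewers' capacity, and it proposes XOR tasks to reach that load. Parallel protocols already attain $\lambda^*$, so this theory assigns no value to a second phase.

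FCC's simulations point the other way. They measure average accuracy, and they find that a second phase helps, particularly when it goes to ambiguous papers rather than promising ones. FCC leaves the theory of average accuracy open. Two questions arise. How accurate can a one-phase XOR protocol be when the budget falls short of $\lambda^*$? Can a second phase beat every such protocol, however well it is designed?

We study both questions for a small relative shortfall $\Delta$. The table gives the optimal error rates, up to factors $1+o(1)$.

| Protocols | Binary reports | Log-concave scores |
|---|---|---|
| One phase, XOR tasks | between $\dfrac{\Delta\ln2}{2\ln\ln(1/\Delta)}$ and $\dfrac\Delta2$ | $\dfrac{\Delta\ln2}{\pi}$ |
| Two phases, XOR tasks, second phase chosen from provisional decisions | same as one phase | same as one phase |
| Two phases, XOR tasks, second phase on ambiguous papers | $\dfrac{\Delta\ln2}{\ln(1/\Delta)}$ | $\dfrac{\Delta\ln2}{\ln(1/\Delta)}$ |
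| Arbitrary tasks and adaptivity (Shannon) | $\dfrac{\Delta\ln2}{\ln(1/\Delta)}$ | $\dfrac{\Delta\ln2}{\ln(1/\Delta)}$ |

**Technical contributions.** A shortfall of reviews leaves entropy in the posterior. Fano's inequality allows about $\ln(1/\delta)$ nats of entropy per mistake at error rate $\delta$. Our main results show that one-phase XOR protocols can leave far less.

- With binary reports, they leave at most $2\ln\ln(1/\delta)+O(1)$ nats per mistake, where the constant depends only on the noise levels (Theorem 4.1). The number, size and overlap of the tasks are unrestricted. The proof compares the posterior with the product of several posterior samples.
- With log-concave scores, they leave at most $\pi$ nats per mistake. This holds for each paper separately, and $\pi$ is optimal for every noise density in our model (Theorem 4.5). The proof splits the Bayes risk into log-concave pieces.
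- Two phases recover $(1-o(1))\ln(1/\delta)$ nats per mistake (Theorem 5.1). Provisional decisions alone are useless for planning the second phase (Proposition 5.3).

**Conceptual contributions.** An optimal protocol leaves a little doubt about many papers. A one-phase XOR protocol cannot spread its doubt so thinly, and it is left with ambiguous papers that produce many mistakes. A second phase can settle those papers. What it needs from the first phase is the confidence of each decision, because the direction of the decision is independent of the review noise.

## 2 RELATED WORKS

Our model and the comparison between ambiguous and promising papers come from FCC. Leyton-Brown et al. (2022) describe a deployed two-phase process. Vempaty et al. (2014) and Mazumdar & Pal (2017) design crowdsourcing queries using codes.

Shannon (1959) determined the optimal error rate for unrestricted encoders. Massey (1978) asked what linear encoders can achieve. Without noise, Ancheta (1978) showed that the best linear scheme for uniform bits encodes some of them perfectly and guesses the rest. Roozbehani & Polyanskiy (2019, Proposition 3) give the corresponding bound for erasures. Both results rest on the fact that each bit is then either known or uniform, which fails for our reports.

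The closest work is Wu (2026), which resolves Massey's question for biased sources. Its Corollary 1 gives a sharp linear bound on the error rate of the *codeword* bits over a binary symmetric channel. In our setting, those are the answers to the tasks. Papers correspond to *information* bits, which can form any basis of the code and can be far more reliable than the answers. To our knowledge, the best published general bound for information bits near capacity, on binary symmetric or Gaussian channels, is the one from Fano's inequality (see Sason & Wiechman, 2005, Lemma 3.2).

Chen et al. (2025) argue that decoding failures in topological codes come mainly from ambiguous observations, assuming a large deviation principle with a convex rate function. Theorem 4.5 proves a statement of this kind for all binary linear codes, under log-concave rather than binary noise.

Our protocols combine familiar ideas. Requesting more data in doubtful cases goes back to Wald (1945) and Forney (1968). The masking step in Section 5 is the chain-rule device of multilevel and polar coding (Imai & Hirakawa, 1977; Arıkan, 2009). The second phase uses the theorem of Slepian & Wolf (1973). In the lower bounds, studying a distribution through sums of independent copies is in the spirit of entropic sumset estimates (Tao, 2010).

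## 3 CONFERENCE REVIEW PROBLEM

Entropies are in nats, and $h$ is the binary entropy function. There are $n$ papers, whose qualities $z\in\{-1,1\}^n$ are uniform. Task $i$ has a true answer $x_i\in\{-1,1\}$ and returns a report $y_i$. Noise is independent across tasks. We consider two report models.

- **Binary reports**, as in FCC. The report equals $x_i$ with probability $1-q_i$ and $-x_i$ otherwise. The levels $q_i$ are known, and their histogram $\mathcal D$ has finite support in $(0,1/2)$.
- **Log-concave scores.** The report is $y_i=x_i+\xi_i$, where $\xi_i$ has a known even, positive, log-concave density $\varphi$. We assume $\mathbb E\ln[\varphi(\xi)/\varphi(\xi+2)]<\infty$. Gaussian, Laplace and logistic noise all qualify.

Let $C$ be the mutual information between a uniform answer and its report, averaged over $\mathcal D$ in the binary model. The *Shannon load* is $\lambda^*=\ln2/C$.

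A protocol has *deficit* $\Delta\in(0,1)$ if it uses at most $(1-\Delta)\lambda^*n$ tasks. In the binary model, at most $(1-\Delta)\lambda^*n\,\mathcal D(q)$ of them may have level $q$. The *error rate* of a protocol with output $\hat z$ is $\frac1n\sum_j\Pr[\hat z_j\ne z_j]$.

### 3.1 REVIEW AND INFERENCE PROTOCOLS

An *XOR task* has answer $x_i(z)=\prod_{j\in S_i}z_j$ for a nonempty set $S_i$. A direct review is the case $|S_i|=1$. A protocol is *parallel*, or one-phase, if its tasks are fixed in advance. It is *two-phase* if it chooses a second batch of tasks after seeing the reports on a first batch.

Inference is unrestricted. Let $p_j$ be the smaller of the two posterior probabilities of $z_j$. The best inference protocol has error rate $\frac1n\sum_j\mathbb Ep_j$.

Let $\delta_{\rm par}(\Delta)$ be the infimum of the error rate over all $n$ and all parallel XOR protocols of deficit $\Delta$. Define $\delta_{\rm two}(\Delta)$ likewise for two-phase XOR protocols, and $\delta_{\rm all}(\Delta)$ for arbitrary adaptive protocols with arbitrary tasks. Running one protocol on disjoint panels of papers approaches each infimum for all large $n$, with task sizes independent of $n$. In asymptotic statements the noise model is fixed.

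Each report supplies at most its channel's capacity, even under adaptivity. So a protocol of deficit $\Delta$ and error rate $\delta\le1/2$ satisfies
$$n\Delta\ln2\;\le\;H(z\mid y)\;\le\;n\,h(\delta).\tag{1}$$
The second inequality is Fano's. Hence
$$\delta_{\rm all}(\Delta)\ge(1-o(1))\frac{\Delta\ln2}{\ln(1/\Delta)}\qquad(\Delta\to0).\tag{2}$$
Shannon (1959) attains this bound in one phase with nonlinear tasks.

**Remark 3.1** (Coding interpretation). A parallel XOR protocol is a binary linear encoder whose information bits are the papers. If its rate is $R$ nats per channel use, its deficit is $1-C/R$. A second phase is one round of feedback.

## 4 OPTIMIZING THE ERROR RATE IN ONE PHASE

We begin with binary reports. Put $\beta_i=\frac12\ln\frac{1-q_i}{q_i}$. Let $M$ be the largest value of $\beta\sinh\beta/\ln\cosh\beta$ over the noise levels in $\mathcal D$.

**Theorem 4.1.** *With binary reports, let $0<\delta\le1/8$. Every parallel XOR protocol with error rate at most $\delta$ satisfies*
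$$H(z\mid y)\le n\delta\left(2\ln\ln\frac1\delta+8M+6\right).\tag{3}$$
*Consequently, as $\Delta\to0$,*
$$(1-o(1))\frac{\Delta\ln2}{2\ln\ln(1/\Delta)}\le\delta_{\rm par}(\Delta)\le\frac\Delta2.$$

The proof has three steps. Write $J_i=\beta_iy_i$. The posterior is $\mu(z)\propto\exp\sum_iJ_ix_i(z)$, and we let $t_i$ be the posterior mean of $x_i$.

First, multiply $r$ independent posterior samples coordinate by coordinate. If mistakes are sparse, the product retains most of the samples' combined entropy. The posterior maximizes entropy plus expected log-likelihood, so the product must lose a corresponding amount of log-likelihood. For XOR tasks, that loss can be computed exactly.

**Lemma 4.2.** *For every report vector and every odd $r\ge3$,*
$$(r-1)H(\mu)\le r(\ln r+2)\sum_jp_j+\sum_iJ_i(t_i-t_i^r).$$

Second, we take a weighted sum over $r$. For $0<\varepsilon<1$, suitable weights turn the left side into about $H(\mu)/\varepsilon$ and turn $t-t^r$ into
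$$\Phi_\varepsilon(t)=t\left(\sqrt{1-(1-\varepsilon^2)t^2}-\varepsilon\right).$$
In a parallel protocol, the expected loss stays bounded as $\varepsilon\to0$.

**Lemma 4.3.** *For every task $i$ and every $0<\varepsilon<1$,*
$$\mathbb E[J_i\Phi_\varepsilon(t_i)]\le\beta_i\sinh\beta_i\cdot\mathbb E[1-t_i^2].$$

Third, few answers can remain uncertain when few papers do, however many tasks there are.

**Lemma 4.4.** *If the error rate is at most $\delta\le1/4$, then*
$$\sum_i\ln\cosh\beta_i\cdot\mathbb E[1-t_i^2]\le2n\,h(2\delta).$$

Together these give $H(z\mid y)/(n\delta)\le2\ln(1/\varepsilon)+O(1+\varepsilon\ln(1/\delta))$ for small $\varepsilon$. We then take $\varepsilon=1/\ln(1/\delta)$.

For scores, a different argument removes the double logarithm and finds the constant.

**Theorem 4.5.** *With log-concave scores, consider any parallel XOR protocol. Let $b$ be the quality of a paper, or any nonconstant XOR of qualities. Let $L$ be its posterior log-odds and $P_b$ its Bayes error probability. Then*
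$$H(b\mid y)\le\pi P_b,\qquad\Pr[bL\le-T]\le2e^{-T/2}P_b\quad\text{for all }T>0.$$
*Moreover, $\delta_{\rm par}(\Delta)\ge\Delta\ln2/\pi$ for every $\Delta$, and*
$$\lim_{\Delta\to0}\frac{\delta_{\rm par}(\Delta)}{\Delta}=\frac{\ln2}{\pi}.$$

The second inequality says that confident mistakes are a small share of all mistakes, whatever the protocol.

Both inequalities follow from one lemma. Let $P_z(y)=\prod_i\varphi(y_i-x_i(z))$ and $Z_\pm=\sum_{z:\,b(z)=\pm1}P_z$. Define
$$G(\ell)=2^{-n}\int\min\left\{e^{-\ell/2}Z_+(y),\,e^{\ell/2}Z_-(y)\right\}dy.\tag{4}$$
Then $G(\ell)/\cosh(\ell/2)$ is the Bayes error for $b$ under prior log-odds $-\ell$. In particular, $G(0)=P_b$.

**Lemma 4.6.** *The function $G$ is a mixture of even log-concave functions. Hence it is even, and $G(\ell)\le G(0)$ for all $\ell$.*

The proofs are in Appendix B.

## 5 TWO-PHASE REVIEW PROTOCOLS

### 5.1 SELECTING AMBIGUOUS PAPERS

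**Theorem 5.1.** *In both report models, as $\Delta\to0$,*
$$\delta_{\rm two}(\Delta)=(1+o(1))\,\delta_{\rm all}(\Delta)=(1+o(1))\frac{\Delta\ln2}{\ln(1/\Delta)}.$$

The protocol has two parameters, an integer $r\ge1$ and a threshold $T\ge0$. It divides the papers into a main group, a side group and a remainder.

1. **Phase one.** Each main paper gets $r$ tasks. Each task asks for that paper's quality times a *mask*, which is an XOR of side papers. The remainder is encoded separately by a capacity-achieving linear code.
2. **Selection.** Decode the side papers and remove the masks. This leaves $r$ direct reviews of each main paper. Call a main paper *ambiguous* if their log-odds satisfy $|L|<T$.
3. **Phase two.** Determine the ambiguous papers using XOR tasks on those papers alone. Decide the other main papers by the sign of $L$.

Repeated direct reviews waste capacity because they tend to agree. The masks use exactly that spare capacity to convey the side papers.

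Let $L$ be the log-odds after $r$ direct reviews of one paper, and let $p=1/(1+e^{|L|})$. Define
$$H_{r,T}=\mathbb E\left[h(p)\mathbf 1_{|L|\ge T}\right],\qquad E_{r,T}=\mathbb E\left[p\,\mathbf 1_{|L|\ge T}\right].$$

**Lemma 5.2.** *Suppose all tasks have the same noise law, and $0<\Delta<H_{r,T}/(rC+\ln2)$. Then*
$$\delta_{\rm two}(\Delta)\le\frac{E_{r,T}}{H_{r,T}}\,\Delta\ln2.$$
*If $T=0$, the same bound holds for $\delta_{\rm par}(\Delta)$.*

### 5.2 SELECTING BY PROVISIONAL DECISIONS

A paper's *provisional decision* is the sign of its posterior mean after phase one, with ties broken by an independent fair coin. Call a two-phase protocol *decision-based* if its second batch depends only on the vector of provisional decisions. An example is to send the provisionally accepted papers on for further review.

**Proposition 5.3.** *In both report models, every decision-based two-phase XOR protocol of deficit $\Delta$ has error rate at least $\delta_{\rm par}(\Delta)$.*

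FCC's promising rule ranks papers by score, so it uses some information about confidence. The proposition covers the version of that rule whose cutoff is at zero log-odds.

Theorems 4.1, 4.5 and 5.1 now give the value of a second phase.

**Corollary 5.4.** *As $\Delta\to0$, the ratio $\delta_{\rm par}(\Delta)/\delta_{\rm two}(\Delta)$ tends to infinity. With binary reports it is at least $(1-o(1))\frac{\ln(1/\Delta)}{2\ln\ln(1/\Delta)}$. With log-concave scores it equals $(1+o(1))\frac{\ln(1/\Delta)}\pi$.*

## 6 CONCLUSION AND DISCUSSION

Adaptivity does not change the load at which XOR protocols become error-free. Just below that load, it changes their error rate by an unbounded factor. One extra phase, spent on ambiguous papers, is asymptotically as good as arbitrary tasks with unlimited adaptivity.

For binary reports, our bounds differ by a factor of order $\ln\ln(1/\Delta)$. We expect that $\delta_{\rm par}(\Delta)=\Theta(\Delta)$, but have not proved it. We also do not determine the optimal XOR error rates at a fixed deficit.

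The separation concerns XOR tasks, since nonlinear parallel protocols attain Shannon's bound. Like FCC, we assume that a task's noise does not grow with its complexity, and we do not restrict the cost of inference. The results identify a mechanism by which ambiguous selection helps. They do not predict the size of the gain at a real conference.

## A PRELIMINARY

Products of vectors in $\{-1,1\}^n$ are taken coordinatewise. An XOR task therefore satisfies $x_i(zw)=x_i(z)x_i(w)$. We use three standard results.

**Theorem A.1** (Prékopa, 1973). *If $F:\mathbb R^d\times\mathbb R\to[0,\infty)$ is log-concave, then so is $\ell\mapsto\int F(y,\ell)\,dy$.*

We also use that finite sums and maxima of log-convex functions are log-convex. For sums, this is Hölder's inequality.

**Theorem A.2** (Random affine codes; Elias, 1955; Gallager, 1968, §6.2). *Consider a memoryless channel with input alphabet $\{-1,1\}^r$ and mutual information $I$ under a uniform input. Over $N$ uses, one can send $(NI-o(N))/\ln2$ uniform bits with error probability $o(1)$, using an encoder whose output coordinates are XORs of message bits times fixed signs.*

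In both report models, a fixed sign can be dropped by negating the report.

**Theorem A.3** (Slepian & Wolf, 1973; linear form as in Csiszár, 1982). *Let $(a_j,s_j)_{j\le N}$ be i.i.d. pairs with $a_j\in\{-1,1\}$. There are $(N H(a_1\mid s_1)+o(N))/\ln2$ fixed XORs of the $a_j$ which, together with the $s_j$, determine all the $a_j$ with probability $1-o(1)$.*

For real-valued outputs or side information, both coding theorems follow from their finite-alphabet versions by fine quantization.

## B PROOFS FOR SECTION 4

### B.1 BINARY REPORTS

*Proof of Lemma 4.2.* Fix $y$. Draw $z^1,\dots,z^r$ independently from $\mu$, and let $\nu$ be the law of $w=z^1\cdots z^r$. Since $x_i$ is an XOR, $\mathbb E\,x_i(w)=t_i^r$. Since $\ln\mu(z)$ equals $\sum_iJ_ix_i(z)$ up to a constant,
$$0\le D_{KL}(\nu\|\mu)=H(\mu)-H(\nu)+\sum_iJ_i(t_i-t_i^r).\tag{5}$$
The vector $w$ is a function of the samples, so
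$$rH(\mu)-H(\nu)=H(z^1,\dots,z^r\mid w)\le\sum_jH(z_j^1,\dots,z_j^r\mid w_j).\tag{6}$$

Fix $j$, and put $p=p_j$ and $u=rp$. The $j$th term of (6) is $rh(p)-h(s)$, where $s$ is the probability that a $\mathrm{Bin}(r,p)$ variable is odd. We claim that this term is at most $u(\ln r+2)$.

From $h(p)\le p\,(1+\ln(1/p))$ we get
$$rh(p)\le u\left(1+\ln r+\ln(1/u)\right).$$
This proves the claim when $u\ge1$. When $u<1$, we have $u(1-u)\le rp(1-p)^{r-1}\le s\le u$. Thus $h(s)\ge s\ln(1/s)\ge u(1-u)\ln(1/u)$, and
$$rh(p)-h(s)\le u\left(1+\ln r+u\ln(1/u)\right)\le u(\ln r+2).$$
Substituting the claim into (6) and applying (5) proves the lemma. $\square$

*Proof of Lemma 4.3.* Write $\beta=\beta_i$ and $\rho=1-\varepsilon^2$. Condition on all other reports $y_{-i}$, and define $B$ by $\tanh B=\mathbb E[x_i\mid y_{-i}]$. It is finite because every $z$ has positive likelihood. Put $c_\pm=\cosh(B\pm\beta)$.

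The protocol is parallel, so $y_i$ is independent of $y_{-i}$ given $x_i$. Therefore $y_i=\pm1$ has conditional probability
$$\frac{1\pm\tanh B\tanh\beta}2=\frac{c_\pm}{2\cosh B\cosh\beta},$$
and in that case $t_i=\tanh(B\pm\beta)$. Since $c_++c_-=2\cosh B\cosh\beta$,
$$\mathbb E[1-t_i^2\mid y_{-i}]=\frac{c_+^{-1}+c_-^{-1}}{2\cosh B\cosh\beta}=\frac1{c_+c_-}.\tag{7}$$

Let $f(u)=\cosh u\cdot\Phi_\varepsilon(\tanh u)$. Then $f(u)=\kappa(u)\tanh u$, where
$$\kappa(u)=\sqrt{\rho+\varepsilon^2\cosh^2u}-\varepsilon\cosh u=\frac{\rho}{\sqrt{\rho+\varepsilon^2\cosh^2u}+\varepsilon\cosh u}.$$
The function $\kappa$ takes values in $(0,1)$ and decreases in $|u|$. Hence $\kappa'(u)\tanh u\le0$, and $f'(u)\le\tanh'(u)$ for every $u$. It follows that
$$\begin{aligned}
\mathbb E[J_i\Phi_\varepsilon(t_i)\mid y_{-i}]
&=\beta\,\frac{f(B+\beta)-f(B-\beta)}{2\cosh B\cosh\beta}\\
&\le\beta\,\frac{\tanh(B+\beta)-\tanh(B-\beta)}{2\cosh B\cosh\beta}
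=\frac{\beta\sinh\beta}{c_+c_-\cosh B}.
\end{aligned}$$
Now use $\cosh B\ge1$ and (7), and average over $y_{-i}$. $\square$

*Proof of Lemma 4.4.* Given $y$, draw $z'$ from the posterior independently of the true vector $z$. Put $u=zz'$. For a fixed $v\in\{-1,1\}^n$,
$$\begin{aligned}
\Pr[u=v]&=\sum_{y,w}\Pr[y]\,\mu(w)\mu(wv)\le\sum_{y,w}\Pr[y]\sqrt{\mu(w)\mu(wv)}\\
&=2^{-n}\sum_{w,y}\sqrt{\Pr[y\mid w]\Pr[y\mid wv]}
=\prod_{i:\,x_i(v)=-1}2\sqrt{q_i(1-q_i)}.
\end{aligned}$$
Each factor equals $1/\cosh\beta_i$. Take negative logarithms and average over the law of $u$:
$$H(u)\ge\sum_i\ln\cosh\beta_i\cdot\Pr[x_i(z)\ne x_i(z')]=\frac12\sum_i\ln\cosh\beta_i\cdot\mathbb E[1-t_i^2].$$
On the other hand, $\Pr[u_j=-1]=\mathbb E[2p_j(1-p_j)]$. The average of these probabilities is at most $2\delta\le1/2$. Subadditivity and concavity of entropy give $H(u)\le nh(2\delta)$. $\square$

*Proof of Theorem 4.1.* Put $\varepsilon=1/\ln(1/\delta)<1/2$ and $\rho=1-\varepsilon^2>3/4$. Define $a_k>0$ by the binomial series
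$$1-\sqrt{1-\rho v}=\sum_{k\ge1}a_kv^k,$$
whose radius of convergence exceeds $1$. Evaluating and differentiating it gives
$$\sum_ka_k(t-t^{2k+1})=\Phi_\varepsilon(t),\qquad\sum_kka_k=\frac\rho{2\varepsilon},\qquad\sum_kk^2a_k=\frac\rho{2\varepsilon}+\frac{\rho^2}{4\varepsilon^3}.$$
So the weights $\omega_k=2ka_k\varepsilon/\rho$ sum to $1$, and $\sum_k\omega_k(2k+1)=2+\varepsilon^{-2}$.

Multiply Lemma 4.2 for $r=2k+1$ by $a_k\varepsilon/\rho$. Sum over $k$ and take expectations:
$$H(z\mid y)\le n\delta\sum_k\omega_k\,\frac{2k+1}{2k}\left(\ln(2k+1)+2\right)+\frac\varepsilon\rho\sum_i\mathbb E[J_i\Phi_\varepsilon(t_i)].\tag{8}$$

We have $(\ln(2k+1)+2)/(2k)\le2$. By Jensen's inequality, the first sum in (8) is therefore at most
$$4+\sum_k\omega_k\ln(2k+1)\le4+\ln(2+\varepsilon^{-2})\le6+2\ln(1/\varepsilon).$$

By Lemmas 4.3 and 4.4, the second sum in (8) is at most $2Mn\,h(2\delta)$. For $\delta\le1/8$,
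$$h(2\delta)\le2\delta\left(1+\ln\frac1{2\delta}\right)\le3\delta\ln\frac1\delta=\frac{3\delta}\varepsilon.$$
So the second term of (8) is at most $8Mn\delta$. This proves (3).

For the lower bound on $\delta_{\rm par}$, fix $\eta\in(0,1)$ and take $\delta=(1-\eta)\Delta\ln2/(2\ln\ln(1/\Delta))$. A protocol with error rate at most $\delta$ would have $H(z\mid y)\le(1-\eta+o(1))\,n\Delta\ln2$ by (3). This contradicts (1) for small $\Delta$.

For the upper bound, guess a fraction of the papers slightly larger than $\Delta$. Determine the rest by Theorem A.2, applied to each noise level separately. $\square$

### B.2 LOG-CONCAVE SCORES

*Proof of Lemma 4.6.* The two arguments of the minimum in (4) have product $Z_+Z_-$. Write the minimum as this product divided by the maximum, and expand the product. This gives
$$G(\ell)=2^{-n}\sum_{\substack{z:\,b(z)=1\\z':\,b(z')=-1}}\int F_{z,z'}(y,\ell)\,dy,\qquad F_{z,z'}=\frac{P_zP_{z'}}{\max\{e^{-\ell/2}Z_+,\,e^{\ell/2}Z_-\}}.$$
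Fix a pair $(z,z')$ and write $F=F_{z,z'}$. Let $S=\{i:x_i(z)\ne x_i(z')\}$, and fix the reports outside $S$. It suffices to show that $\ell\mapsto\int F\,dy_S$ is even and log-concave. The integral is finite because $F\le\sqrt{P_zP_{z'}}$. If $S$ is empty, the integral means $F$ itself.

*Log-concavity.* For $i\in S$, coordinate $i$ contributes $\varphi(y_i-1)\varphi(y_i+1)$ to $P_zP_{z'}$. So for every $w\in\{-1,1\}^n$,
$$\frac{P_w}{P_zP_{z'}}=K_w\prod_{i\in S}\frac1{\varphi(y_i+x_i(w))},$$
where $K_w>0$ does not depend on $y_S$. This function is log-convex in $y_S$.

Now $1/F$ is the maximum of two sums of such functions, one multiplied by $e^{-\ell/2}$ and the other by $e^{\ell/2}$. Hence $1/F$ is jointly log-convex in $(y_S,\ell)$. Theorem A.1 then applies to $F$.

*Evenness.* We have $x_i(wzz')=-x_i(w)$ exactly when $i\in S$. Since $\varphi$ is even, replacing $y_S$ by $-y_S$ turns $P_w$ into $P_{wzz'}$. This exchanges $P_z$ with $P_{z'}$. It also exchanges $Z_+$ with $Z_-$, because $b(zz')=-1$. Thus $F(-y_S,-\ell)=F(y_S,\ell)$, and the integral is even.

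Finally, an even log-concave function is largest at $0$. $\square$

*Proof of Theorem 4.5.* For $A,B>0$, splitting the integral at $\ell=\ln(A/B)$ gives
$$\int_{-\infty}^\infty\frac{\min\{e^{-\ell/2}A,\,e^{\ell/2}B\}}{2\cosh(\ell/2)}\,d\ell=A\ln\frac{A+B}A+B\ln\frac{A+B}B.$$
Take $A=2^{-n}Z_+(y)$ and $B=2^{-n}Z_-(y)$, and integrate over $y$. By Lemma 4.6,
$$H(b\mid y)=\int\frac{G(\ell)\,d\ell}{2\cosh(\ell/2)}\le G(0)\int\frac{d\ell}{2\cosh(\ell/2)}=\pi P_b.\tag{9}$$

Next, restricting (4) to $\{L\ge T\}$ gives $G(T)\ge e^{T/2}\Pr[b=-1,\,L\ge T]$. Likewise, $G(-T)\ge e^{T/2}\Pr[b=1,\,L\le-T]$. Lemma 4.6 now gives the bound on confident mistakes.

Summing (9) over the papers and using (1) gives $n\Delta\ln2\le\pi n\delta$ for a protocol with error rate $\delta$. Hence $\delta_{\rm par}(\Delta)\ge\Delta\ln2/\pi$.

For the matching upper bound, Lemma 5.2 with $T=0$ gives, for every $r$,
$$\limsup_{\Delta\to0}\frac{\delta_{\rm par}(\Delta)}{\Delta}\le\frac{E_{r,0}}{H_{r,0}}\ln2.$$
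It remains to prove that $H_{r,0}/E_{r,0}\to\pi$.

Let $G_r$ be the function (4) for $r$ direct reviews of one paper, and let $P_\pm$ be the two report densities. In the proof of Lemma 4.6 there is now a single pair, and $S$ contains every task. So $G_r$ itself is even and log-concave. Also,
$$G_r(\ell)=\frac12\int\sqrt{P_+P_-}\;e^{-|L-\ell|/2}\,dy.$$

Let $Q$ be the probability measure with density proportional to $\sqrt{P_+P_-}$. Under $Q$, the log-odds $L$ is a sum of $r$ i.i.d. symmetric variables. They are nondegenerate because $\varphi$ is not periodic. They have finite variance because their exponential moments at $\pm1/2$ are finite. By the central limit theorem,
$$\frac{G_r(0)}{\int G_r(\ell)\,d\ell}=\frac14\,\mathbb E_Q\,e^{-|L|/2}\longrightarrow0.\tag{10}$$

Suppose that $G_r(\ell_0)\le(1-\eta)G_r(0)$ for some fixed $\ell_0>0$ and $\eta\in(0,1)$ and infinitely many $r$. For those $r$, log-concavity gives $G_r(\ell)\le(1-\eta)^{|\ell|/\ell_0}G_r(0)$ whenever $|\ell|\ge\ell_0$. Then $\int G_r=O(G_r(0))$, contradicting (10).

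Hence $G_r(\ell)/G_r(0)\to1$ for every $\ell$. Dominated convergence in (9) gives $H_{r,0}/E_{r,0}\to\pi$. $\square$

## C PROOFS FOR SECTION 5

*Proof of Lemma 5.2.* Fix $\Delta'$ with $\Delta<\Delta'<H_{r,T}/(rC+\ln2)$. Take $N$ main papers among
$$n=\left\lfloor\frac{NH_{r,T}}{\Delta'\ln2}\right\rfloor$$
papers in all, and let $N\to\infty$.

*Phase one.* The tasks of main paper $j$ have answers $z_jc_{j1},\dots,z_jc_{jr}$, where the $c_{ja}$ are its masks. Treat the unknown $z_j$ as part of the noise. The map from $c_j\in\{-1,1\}^r$ to the $r$ reports $y^{(j)}$ is then a memoryless channel. For uniform $c_j$, the $r$ answers are independent and uniform, so
$$I(c_j;y^{(j)})=I(c_j,z_j;y^{(j)})-I(z_j;y^{(j)}\mid c_j)=rC-(\ln2-H_{r,0}).$$
By Theorem A.2, the masks can encode $N'$ side papers with error probability $o(1)$, where
$$(N+N')\ln2=N(rC+H_{r,0})-o(N).\tag{11}$$

Since $H_{r,0}\le\ln2$, the choice of $\Delta'$ ensures that $N''=n-N-N'$ is positive for large $N$. By Theorem A.2 again, the remaining $N''$ papers are determined by $(N''\ln2+o(N))/C$ further parallel tasks.

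*Phase two.* Multiplying the reports by the true masks gives $r$ direct reviews $s_j$ of each main paper. Set $a_j=z_j$ if paper $j$ is ambiguous, and $a_j=1$ otherwise. The pairs $(a_j,s_j)$ are i.i.d., with
$$H(a_j\mid s_j)=H_{r,0}-H_{r,T}.$$
With probability $1-o(1)$, the conference decodes the masks correctly and so knows the $s_j$ and the ambiguous set. Every XOR of the $a_j$ is then an XOR of ambiguous papers, or a constant that need not be asked.

Compress the $a_j$ by Theorem A.3 and encode the result by Theorem A.2. For an affine code on a symmetric channel, maximum-likelihood decoding with uniform tie-breaking has the same error probability for every message. So it does not matter that the compressed bits are not uniform. Thus
$$\frac{N(H_{r,0}-H_{r,T})+o(N)}{C}$$
XOR tasks determine all ambiguous papers with probability $1-o(1)$. If $T=0$, no paper is ambiguous and this phase is omitted.

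*Accounting.* By (11), the total number $m$ of tasks satisfies
$$\begin{aligned}
mC&\le NrC+N''\ln2+N(H_{r,0}-H_{r,T})+o(N)\\
&=n\ln2-NH_{r,T}+o(N)=(1-\Delta'+o(1))\,n\ln2.
\end{aligned}$$
So the protocol has deficit $\Delta$ for large $N$. Its expected number of mistakes is at most $NE_{r,T}+o(N)$. Divide by $n$ and let $\Delta'\downarrow\Delta$. $\square$

*Proof of Theorem 5.1.* The lower bound follows from (2), since $\delta_{\rm two}\ge\delta_{\rm all}$.

For the upper bound, first suppose that all tasks have the same noise law. Let $D\in(0,\infty)$ be the mean log-likelihood ratio of one report in favor of the true answer. Fix $\eta>0$, and put
$$T=\frac{\ln(1/\Delta)}{1+3\eta},\qquad r=\left\lceil\frac{(1+\eta)T}D\right\rceil.$$

By the law of large numbers, the event $T\le|L|\le(1+2\eta)T$ has probability at least $1/2$ for small $\Delta$. On this event, $h(p)\ge p\ge\frac12e^{-(1+2\eta)T}$. Since $r=O(T)$, for small $\Delta$ we have
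$$\frac{H_{r,T}}{rC+\ln2}\ge\frac{e^{-(1+2\eta)T}}{4(rC+\ln2)}>e^{-(1+3\eta)T}=\Delta.$$
So Lemma 5.2 applies.

Whenever $|L|\ge T$, we have $h(p)\ge p\ln(1/p)\ge pT$. Hence $H_{r,T}\ge TE_{r,T}$, and
$$\delta_{\rm two}(\Delta)\le(1+3\eta)\frac{\Delta\ln2}{\ln(1/\Delta)}.$$
Letting $\eta\downarrow0$ proves the theorem for a single noise law.

With several binary noise levels, let $C_q=\ln2-h(q)$. Give the reviewers of level $q$ a share $\mathcal D(q)C_q/C$ of the papers. Each share then has deficit $\Delta$ for its own noise level. Run the protocol on all shares simultaneously. There are finitely many levels, so the same asymptotic bound holds. $\square$

*Proof of Proposition 5.3.* In both models we can write $y_i=x_ie_i$, where $e_i$ is distributed as a report on the answer $1$. Draw these variables in advance for every available review in both phases, independently of $z$. Call the whole collection $e$.

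Fix a list $\mathcal A$ of XOR tasks together with their reviewers. The likelihood of a vector $w$ at the reports $y$ equals the likelihood of $wz$ at the reports $e$. So the posterior mean of paper $j$ has the form $z_j\,m_j(\mathcal A,e)$, where $m_j$ does not depend on $z$.

Apply this to phase one. Given $e$, each provisional decision is either $z_j$ times a fixed sign or an independent fair coin. The vector of provisional decisions is therefore uniform given $e$, and so is independent of $e$. The full task list $\mathcal A$ is a function of that vector, so it too is independent of $e$.

Tasks are chosen using only observed reports and coins. The final posterior is thus proportional to the product of the likelihoods of the realized tasks, exactly as if $\mathcal A$ had been fixed in advance. The least possible error rate is
$$\mathbb E\left[\frac1n\sum_j\frac{1-|m_j(\mathcal A,e)|}2\right].$$
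Since $\mathcal A$ and $e$ are independent, this is an average of the error rates of parallel XOR protocols of deficit $\Delta$. Each of these is at least $\delta_{\rm par}(\Delta)$. $\square$
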